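# Training Conditional Random Fields Without Paying for the Sequence Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic methods for conditional random fields (CRFs) access each training sequence through a marginalization oracle. Their guarantees degrade with the sequence length $T$: the number of passes grows like $T^2$ for stochastic dual coordinate ascent, and like $T$ with acceleration. We make this dependence polylogarithmic. Our algorithm cuts each junction tree into nested pieces and updates one piece at a time. For bounded treewidth and label sets, it minimizes the exact regularized negative log-likelihood to accuracy $\varepsilon$ in $\tilde O\big(N(1+B+r/\sqrt\Lambda)\log(1/\varepsilon)\big)$ vector operations. Here $N$ is the number of tokens, $r$ is the diameter of the features of one clique, $\Lambda$ is the regularization weight, and $B$ is the range of the scores of one clique at the optimum. Apart from $B$, this is the accelerated rate for logistic regression on $N$ independent tokens. No mixing assumption is made, and the data may be a single sequence. In contrast, we prove that on binary chains with constant $B$, $r$ and $\Lambda$, every deterministic or linear-span method based on the oracle needs $\Omega(\sqrt T)$ passes, whatever its sampling scheme.

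## 1 INTRODUCTION

A conditional random field (Lafferty et al., 2001) is a logistic regression whose labels are coupled by a graph. Its standard stochastic solvers include online exponentiated gradient (OEG; Collins et al., 2008), stochastic average gradient (SAG; Schmidt et al., 2015) and stochastic dual coordinate ascent (SDCA; Le Priol et al., 2018). Each of them picks one sequence, computes its marginals, and takes a step.

These methods pay for the length $T$ twice. A call to the marginalization oracle reads $T$ tokens. The features of a sequence also have a norm of order $T$, which forces small steps. Le Priol et al. (2018) observe that the step size with a guarantee is very small, and they turn to line search and adaptive sampling. Acceleration reduces the number of passes from order $T^2$ to order $T$ (Shalev-Shwartz and Zhang, 2016).

If the labels were independent, we could sample tokens instead of sequences and $T$ would play no role. We ask whether coupling the labels must make training polynomially slower. We show that it does not, as long as the optimal model gives moderate scores to individual cliques.

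**Contributions.** We introduce multiscale exponentiated gradient (MEG), a primal-dual method whose iterations cost $O(\log T)$ vector operations. We prove a global linear rate under which the number of passes depends on $T$ only through logarithms. The labels may be perfectly correlated over the whole sequence, and the iterates are not assumed to be bounded. We then prove that line search, adaptive sampling and acceleration cannot give such a rate to SAG, OEG or SDCA.

| Method | Passes |
|---|---|
| SDCA | $1+T^2r^2/\Lambda$ |
| Accelerated SDCA | $1+T\,r/\sqrt\Lambda$ |
| **MEG** (Corollary 6) | $1+B+r/\sqrt\Lambda$ |
| Accelerated logistic regression on independent tokens | $1+r/\sqrt\Lambda$ |
| Deterministic or span oracle methods, with constant $B,r,\Lambda$ (Theorem 7) | at least $\sqrt T$ |

*Table 1: Worst-case passes for sequences of length $T$, omitting logarithms and factors that depend on the number of labels. A pass stands for $N$ vector operations. The parameters are defined in Section 2.*

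**Related work.** The best general guarantees that we know for CRFs come from accelerated finite-sum methods (Shalev-Shwartz and Zhang, 2016; Lin et al., 2015; Pillutla et al., 2018). They are essentially optimal for generic smooth finite sums (Woodworth and Srebro, 2016). The works closest to our goal avoid full inference by dualizing the consistency constraints between cliques (Meshi et al., 2010; Hu and Obozinski, 2018). The latter proves linear convergence with stochastic clique updates. We know of no length-independent linear rate for these methods. For hidden Markov models, Foti et al. (2014) sample subchains and rely on memory decay, and Sidrow et al. (2023) use variance reduction inside the EM algorithm.

Several of our tools are classical. Balanced tree decompositions are due to Bodlaender (1989), and logarithmic-time updates of tree models to Delcher et al. (1996). Our telescoping identity is a form of the performance difference lemma (Kakade and Langford, 2002); see also Zinkevich et al. (2007). Zhang and Lan (2020) dualize nested convex functions layer by layer. Our correction of the weights adapts the extrapolation step of stochastic primal-dual methods (Zhang and Xiao, 2017; Lan and Zhou, 2018; Chambolle et al., 2018). Sampling by the square root of the smoothness comes from Allen-Zhu et al. (2016). The new ingredients are the multiscale update of the joint distribution and the control of its noise without correlation decay.

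**Outline.** Section 2 sets up the problem. Section 3 describes the algorithm and Section 4 its cost. Section 5 gives the convergence rate, Section 6 the lower bound, and Section 7 the limitations. Implementation details and all proofs are in the appendices.

## 2 CONDITIONAL RANDOM FIELDS

### 2.1 DEFINITION

We have $n$ training examples. Each has a junction tree with at most $T$ cliques, and $N$ is the total number of cliques. Each clique has at most $\omega$ variables, and each variable takes at most $K$ values. Cliques need not be maximal. For a sequence we use $\{1\},\{1,2\},\{2,3\},\dots$, so that $N$ is the number of tokens.

We write $y$ for a labeling of the *whole* training set. A clique may forbid some of its labelings, as in constrained tagging schemes. The set $\mathcal Y$ consists of the labelings allowed by all cliques, and it contains the observed one, $y^{\rm obs}$. From the clique features $F_C(x,y_C)\in\mathbb R^d$ we define

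$$f_C(y_C):=F_C(x,y_C)-F_C(x,y^{\rm obs}_C),\qquad f(y):=\sum_C f_C(y_C).$$

### 2.2 PRIMAL PROBLEM

The regularized negative log-likelihood is

$$\mathcal P(w):=\frac\Lambda2\|w\|^2+\log\sum_{y\in\mathcal Y}\exp\langle w,f(y)\rangle. \tag{1}$$

This is $n$ times the objective of Le Priol et al. (2018), with $\Lambda=\lambda n$. Their experiments use $\Lambda=1$. We denote the minimizer by $w^\star$.

### 2.3 OPTIMALITY CONDITION

The dual variable is a distribution $\alpha$ on $\mathcal Y$. The two conjugate maps are

$$\hat w(\alpha):=-\frac1\Lambda\mathbb E_\alpha[f],\qquad \hat\alpha(w)(y)\propto\exp\langle w,f(y)\rangle .$$

Let $\alpha^\star:=\hat\alpha(w^\star)$. The equation $\nabla\mathcal P(w^\star)=0$ reads $w^\star=\hat w(\alpha^\star)$.

### 2.4 PARAMETERS AND DUALITY GAP

Our bounds use two quantities that refer to a single clique:

$$r:=\max_{C,\;y,y'\in\mathcal Y}\|f_C(y_C)-f_C(y'_C)\|,\qquad B:=\max_{C,\;y,y'\in\mathcal Y}\langle w^\star,f_C(y_C)-f_C(y'_C)\rangle .$$

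Thus $B$ is the largest log-odds that one clique contributes to the trained model, and $B\le r\|w^\star\|$. A small $B$ does not imply that correlations decay. Transition scores of order $\log T$ can lock a whole sequence together, and forbidden transitions can do so with $B=0$.

The Hessian of $\mathcal P$ is $\Lambda I$ plus the sum of the feature covariances of the examples. Its condition number is therefore at most $\kappa:=1+r^2NT/\Lambda$. By strong convexity and smoothness,

$$\mathcal P(w)-\mathcal P(w^\star)\le g(w):=\frac{\|\nabla\mathcal P(w)\|^2}{2\Lambda}\le\kappa^2\,\frac\Lambda2\|w-w^\star\|^2. \tag{2}$$

The quantity $g(w)$ is the duality gap between $w$ and $\hat\alpha(w)$ (Le Priol et al., 2018).

A *vector operation* is an inner product or a scaled addition in $\mathbb R^d$. We work in real arithmetic, and our operation counts also bound the scalar work.

## 3 MULTISCALE EXPONENTIATED GRADIENT

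Think of generating a labeling by drawing the middle label of a sequence, then the middle label of each half, and so on. A choice that governs $m$ tokens changes the expected features by at most $rm$. An accelerated method should revisit this choice at a rate proportional to $m$. There are only about $N/m$ such choices, so every scale needs the same total work. We now turn this count into an algorithm.

### 3.1 BALANCED PIECES

A *piece* is a connected set of cliques. The root pieces are the $n$ junction trees. In each piece $v$ we select a *pivot* clique $C_v$. The components left after removing it are the children of $v$.

**Lemma 1.** *The pivots can be chosen in time $O(hN)$ so that at most two edges leave each piece and there are at most $h:=2\lfloor\log_2T\rfloor+2$ levels.*

Each clique is the pivot of exactly one piece. Let $m_v$ be the number of cliques in $v$. Then $m:=\sum_vm_v\le hN$.

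The *interior* $I_v$ consists of the variables that occur only in cliques of $v$. The *boundary* $\partial v$ consists of those that occur both inside and outside $v$. We write $b_v$ for the labels of $\partial v$, and $z_v$ for the labels of $C_v\setminus\partial v$.

Let $M$ be the largest number of values that a pair $(b_v,z_v)$ takes on $\mathcal Y$. A boundary is the union of at most two separators, so $M\le K^{3\omega}$. For sequences, $M\le K^4$.

### 3.2 ADVANTAGES

We call a distribution on $\mathcal Y$ *structured* if $\alpha(y)\propto\prod_v\Psi_v(b_v,z_v)$ for positive functions $\Psi_v$. The uniform distribution and $\alpha^\star$ are structured. For a structured $\alpha$, let $\alpha_v$ be the conditional law of $y_{I_v}$ given $b_v$, and let $q_v$ be that of $z_v$ given $b_v$.

The *residual*

$$R^w:=\langle w,f\rangle-\log\alpha$$

is constant exactly when $\alpha=\hat\alpha(w)$. Batch exponentiated gradient multiplies $\alpha$ by $\exp(\theta R^w)$, where $\theta$ is a step size. We split this update into local terms.

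Set $f_v:=\sum_{C\in v}f_C$ and $R_v^w:=\langle w,f_v\rangle-\log\alpha_v$. The *advantage* at $v$ and its gradient in $w$ are

$$A_v^w:=\mathbb E_\alpha[R^w_v\mid b_v,z_v]-\mathbb E_\alpha[R^w_v\mid b_v],\qquad \varphi_v:=\mathbb E_\alpha[f_v\mid b_v,z_v]-\mathbb E_\alpha[f_v\mid b_v].$$

Both are tables with at most $M$ entries, and both depend on the current $\alpha$.

**Lemma 2.** *Let $\alpha$ be structured.*

1. *Given $b_v$, the labels of $I_v$ are independent of all other labels. Moreover $\alpha_v=q_v\prod_c\alpha_c$, where $c$ ranges over the children of $v$, and $\alpha=\prod_vq_v$.*
2. *At every $y\in\mathcal Y$, we have $\sum_vA_v^w=R^w-\mathbb E_\alpha[R^w]$.*
3. *We have $\mathbb E_\alpha[\varphi_v]=0$, $\|\varphi_v\|\le rm_v$ and $A_v^w=A_v^{w^\star}+\langle w-w^\star,\varphi_v\rangle$.*

### 3.3 THE ALGORITHM

> **Algorithm 1: MEG with parameter $L>1$**
>
> Let $\theta_v=1/(Lm_v)$ and $\gamma=1/(Lm)$. Start from $w=0$ and $\alpha$ uniform on $\mathcal Y$. Repeat:
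>
> 1. $w\leftarrow(1-\gamma)w+\gamma\,\hat w(\alpha)$.
> 2. Sample a piece $v$ with probability $p_v=m_v/m$, and compute $A_v^w$ and $\varphi_v$.
> 3. Let $\alpha^+\propto\alpha\exp(\theta_vA_v^w)$.
> 4. $w\leftarrow w-\frac{\theta_v}{\Lambda}\mathbb E_{\alpha^+}[\varphi_v]$, then $\alpha\leftarrow\alpha^+$.

Step 1 is a relaxed fixed point update. Since $p_v\theta_v=\gamma$, Lemma 2 shows that the exponent in Step 3 averages to $\gamma R^w$, up to a constant. Step 3 keeps $\alpha$ structured.

Step 3 acts on the joint distribution. It changes $q_v$, and it also makes the ancestors of $v$ favor the boundary values at which $q_v$ had room to improve. This lets the analysis avoid ratios between current and optimal boundary probabilities, which can be huge.

## 4 IMPLEMENTATION

Appendix A establishes three facts.

1. We store the conditional probabilities, entropies and expected features of each piece. This takes $O(MN)$ vectors of memory, and $O(MN)$ vector operations to initialize.
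2. An iteration changes only the tables of $v$ and its ancestors. It costs $O(hM)$ vector operations, whatever the size of $v$.
3. These operations need only touch the coordinates that are active in the example containing $v$.

## 5 CONVERGENCE OF MEG

We follow the potential

$$\Phi(\alpha,w):=D_{KL}(\alpha^\star\|\alpha)+\frac\Lambda2\|w-w^\star\|^2 .$$

### 5.1 DESCENT LEMMA

The first lemma describes Steps 3 and 4 for a fixed piece.

**Lemma 3.** *Let $\alpha$ be structured, let $w\in\mathbb R^d$, and let $\theta>0$ satisfy $2\theta^2r^2m_v^2\le\Lambda$. Set $\alpha^+\propto\alpha\exp(\theta A_v^w)$ and $w^+=w-\frac\theta\Lambda\mathbb E_{\alpha^+}[\varphi_v]$. Then*

$$\Phi(\alpha^+,w^+)\le\Phi(\alpha,w)-\theta\,\mathbb E_{\alpha^\star}[A_v^w]+\frac12\log\mathbb E_\alpha\big[\exp(2\theta A_v^{w^\star})\big].$$

The middle term gives the progress. The last term is the price of sampling one piece. It involves $w^\star$ rather than $w$, which is why we need no bound on the iterates.

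### 5.2 CONTROL OF THE NOISE

Let $G_v:=D_{KL}\big(\alpha_v(\cdot\mid b_v)\,\|\,\alpha^\star_v(\cdot\mid b_v)\big)$, which is a function of $b_v$. Let $\beta:=\max\{1,\,B+\log M\}$.

**Lemma 4.** *Let $\alpha$ be structured and $0<\theta\le1/(2\beta m_v)$. Then*

$$\frac12\log\mathbb E_\alpha\big[\exp(2\theta A_v^{w^\star})\big]\le5\,\theta^2\beta m_v\,\mathbb E_\alpha[G_v].$$

*Moreover, $\sum_v\mathbb E_\alpha[G_v]\le h\,D_{KL}(\alpha\|\alpha^\star)$.*

The first bound has only one factor $m_v$. A step of order $1/m_v$ is therefore small enough for both lemmas. The progress term contains the reverse divergence $D_{KL}(\alpha\|\alpha^\star)$, which absorbs the noise of all scales.

### 5.3 LINEAR RATE

**Theorem 5 (Main result).** *Run Algorithm 1 with*

$$L\ge L^\star:=\max\Big\{r\sqrt{2/\Lambda},\;5h\beta\Big\}.$$

*After $t$ iterations,*

$$\mathbb E\Big[D_{KL}(\alpha^\star\|\alpha^{(t)})+\frac\Lambda2\|w^{(t)}-w^\star\|^2\Big]\le\Big(1-\frac1{hNL}\Big)^t\big(\mathcal P(0)-\mathcal P(w^\star)\big).$$

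The value of $B$ need not be known. We can double $L$ until the duality gap certifies the result.

**Corollary 6.** *Let $0<\varepsilon\le\mathcal P(0)$. Without knowing $B$, one can compute $w$ with $\mathcal P(w)-\mathcal P(w^\star)\le g(w)\le\varepsilon$ using, in expectation,*

$$O\Big(Mh^2N\Big(\frac r{\sqrt\Lambda}+h\,(1+B+\log M)\Big)\log\frac{2\kappa\,\mathcal P(0)}\varepsilon\Big)$$

*vector operations. Here $h=O(\log 2T)$ and $\mathcal P(0)\le N\log M$.*

The gain over accelerated SDCA is a factor $T$, up to logarithms, when $M$, $B$ and $r/\sqrt\Lambda$ are of constant order.

For a single long sequence there is a polynomial gain with no condition on $B$. Indeed $\frac\Lambda2\|w^\star\|^2\le\mathcal P(0)$ gives $B\le r\sqrt{2N\log(M)/\Lambda}$. With $N=T$ and constant $M$, the number of passes is at most $\tilde O(1+\sqrt T\,r/\sqrt\Lambda)$.

## 6 COMPARISON AGAINST ORACLE METHODS

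Given an example and a point $w$, the *marginalization oracle* returns the marginals of that example, its negative log-likelihood and the gradient. An *oracle method* has no other access to the features.

A *span method* is an oracle method whose queries and output lie in the span of the gradients returned so far. It may choose examples and coefficients by any randomized, adaptive rule. With their usual initializations, this covers L-BFGS, SAG, OEG, SDCA and their accelerated versions, including line search and gap sampling.

**Theorem 7.** *Let $k\ge2$. The following bounds hold on binary chains with forbidden transitions, with $\Lambda=1$, $r\le2\sqrt2$ and $B\le2$.*

1. *Let $T=2k^2-2k+1$ and $n\ge1$. Consider any span method, or any deterministic oracle method, that makes at most $n\sqrt T/3$ calls. There is a data set of $n$ sequences of length $T$ on which its output satisfies*
$$\mathcal P(w)-\mathcal P(w^\star)\ge\frac n{400\sqrt T}.$$
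2. *Let $T=2k$, and let $n$ be a multiple of $k$. There is a data set of $n$ sequences of length at most $T$ on which every span method that makes at most $nT/4$ calls, on independent uniformly drawn examples, has*
$$\mathbb E[\mathcal P(w)]-\mathcal P(w^\star)\ge\frac n{100\,T^2}.$$

On the same instances, Corollary 6 goes below both error levels with $O(N\log^3T\,\log N)$ vector operations.

## 7 DISCUSSION

Long-range dependence between labels does not by itself slow down training. It affects few degrees of freedom at each scale, and these can be updated often at low cost. Oracle methods cannot exploit this, because every update processes a whole sequence.

The result has three limitations. The bound is linear in $B$, and we do not know whether this term can be removed. The overhead $M$ is large for big tag sets, so the gain is asymptotic in $T$, and we make no empirical claim. Finally, we count vector operations. This reflects the running time for dense features, such as pixels or embeddings. With sparse features, the stored vectors are denser than those of single tokens, and our bound improves the running time only when attributes recur within a sequence. A bound in terms of the number of nonzero features remains open.

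## A IMPLEMENTATION

### A.1 TABLES

For every child $c$ of $v$, the pair $(b_v,z_v)$ determines $b_c$; see (4) below. For each value $(b,z)$ of this pair that occurs on $\mathcal Y$, we store $q_v(z\mid b)$ and

$$\bar a_v(b,z)=f_{C_v}+\sum_ca_c(b_c),\qquad \bar H_v(b,z)=\sum_cH_c(b_c),$$

$$a_v(b)=\sum_zq_v(z\mid b)\,\bar a_v(b,z),\qquad H_v(b)=\sum_zq_v(z\mid b)\big(\bar H_v(b,z)-\log q_v(z\mid b)\big).$$

By Lemma 2, $a_v=\mathbb E_\alpha[f_v\mid b_v]$ and $H_v$ is the entropy of $\alpha_v$. Hence

$$\varphi_v=\bar a_v-a_v,\qquad A^w_v=\langle w,\varphi_v\rangle+\bar H_v-\log q_v-H_v. \tag{3}$$

We also store $\hat w(\alpha)$, which is $-1/\Lambda$ times the sum of $a_v$ over the roots.

Sum-product message passing on the tree of pieces finds the pairs that occur and the conditionals of $\hat\alpha(w)$, for any $w$. One upward sweep then fills the tables. Each piece contributes $O(M)$ operations to its own tables and to those of its parent. Initializing at $\hat\alpha(0)$, or evaluating $g(w)$, thus costs $O(MN)$ vector operations.

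### A.2 ONE ITERATION

We sample $v$ from a precomputed alias table. Equation (3) costs $O(M)$ vector operations.

Suppose that $u$ is neither $v$ nor an ancestor of $v$. Then $A_v^w$ involves no variable of $I_u$, so Step 3 leaves $\alpha_u$ and the tables of $u$ unchanged.

The other pieces are processed from $v$ up to its root. For such a piece $u$, let $\psi_u:=\mathbb E_\alpha[\exp(\theta_vA_v^w)\mid b_u,z_u]$. Then

$$s_u(b):=\sum_zq_u(z\mid b)\,\psi_u(b,z),\qquad q_u^+(z\mid b)=\frac{q_u(z\mid b)\,\psi_u(b,z)}{s_u(b)} .$$

We start from $\psi_v=\exp(\theta_vA_v^w)$. By Lemma 2, the function $\psi$ of the parent of $u$ is $s_u(b_u)$.

After changing $q_u$, we recompute $a_u$ and $H_u$. We add their changes to the tables $\bar a$ and $\bar H$ of the parent, without visiting its other children. At the root we update $\hat w(\alpha)$.

Finally, a downward sweep on the same path gives the law of $(b_v,z_v)$ under $\alpha^+$. We use it to average the table $\varphi_v$ saved in Step 2. The total is $O(hM)$ vector operations.

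### A.3 INACTIVE COORDINATES

We represent $w$ as $\hat w(\alpha)+\sigma\xi$, with a scalar $\sigma$ and a vector $\xi$. Step 1 multiplies $\sigma$ by $1-\gamma$. Suppose that Steps 3 and 4 change $\hat w(\alpha)$ by $\Delta$ and $w$ by $\delta$. We then add $(\delta-\Delta)/\sigma$ to $\xi$. Both $\delta$ and $\Delta$ are supported on the coordinates active in the sampled example.

## B PROOFS

We use two standard inequalities for positive distributions $\mu,\nu$ on a finite set. Pinsker's inequality states that $\|\nu-\mu\|_1^2\le2D_{KL}(\nu\|\mu)$. The Gibbs variational inequality states that $\mathbb E_\nu[X]-D_{KL}(\nu\|\mu)\le\log\mathbb E_\mu[e^X]$ for every function $X$.

### B.1 STRUCTURE OF THE PIECES

**Proof of Lemma 1.** A tree has a *centroid*, which is a node whose removal leaves components of at most half the size. It can be found in linear time.

If at most one edge leaves $v$, we take a centroid as pivot. Each child has size at most $m_v/2$, and at most two edges leave it.

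If two edges leave $v$, consider the path in $v$ joining their endpoints. We take as pivot the node of this path closest to a centroid. No child contains both endpoints, so at most two edges leave each child. If the pivot is the centroid, all children have size at most $m_v/2$. Otherwise, the child containing the centroid avoids the path, so only one edge leaves it. The other children and the pivot form a connected set that avoids the centroid, so their total size is at most $m_v/2$.

In every case, the grandchildren of $v$ have size at most $m_v/2$. This gives at most $h$ levels, and each level is built in time $O(N)$. ∎

**Proof of Lemma 2.** Let $c$ be a child of $v$. By the running intersection property, a variable of $\partial c$ belongs to both ends of an edge leaving $c$. This edge either ends at $C_v$ or leaves $v$. This proves the first relation below, and the second follows from it:

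$$\partial c\subseteq\partial v\cup C_v,\qquad I_v=(C_v\setminus\partial v)\sqcup\bigsqcup_cI_c. \tag{4}$$

Absorb into each $\Psi_u$ the indicator that the labeling of $C_u$ is allowed. If $u$ is neither $v$ nor a descendant of $v$, every variable of $\partial u\cup C_u$ occurs in a clique outside $v$. So $\Psi_u$ involves no variable of $I_v$. The remaining factors involve only $I_v\cup\partial v$. This proves the conditional independence.

Once $(b_v,z_v)$ is fixed, (4) shows that the factors of different children involve disjoint sets of free variables. Hence $\alpha_v=q_v\prod_c\alpha_c$. Different examples share no variables, so iterating gives $\alpha=\prod_vq_v$.

For the second claim, let $U_v:=\mathbb E_\alpha[R_v^w\mid b_v]$. The first claim gives

$$R_v^w=\langle w,f_{C_v}\rangle-\log q_v+\sum_cR_c^w,\qquad \mathbb E_\alpha[R_c^w\mid b_v,z_v]=U_c .$$

Therefore

$$A_v^w=\langle w,f_{C_v}\rangle-\log q_v+\sum_cU_c-U_v .$$

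Sum over $v$. The first two terms add up to $R^w$, and the terms $U_v$ cancel except at the roots. Roots have empty boundaries, so their $U_v$ add up to $\mathbb E_\alpha[R^w]$.

For the third claim, $\varphi_v$ is a difference of two averages of values of $f_v$. These values form a set of diameter at most $rm_v$. The other two statements follow from the definitions. ∎

### B.2 CONVERGENCE

**Proof of Lemma 3.** Let $Z:=\mathbb E_\alpha[\exp(\theta A_v^w)]$ and $D:=D_{KL}(\alpha^+\|\alpha)$. Since $\log(\alpha^+/\alpha)=\theta A_v^w-\log Z$, we have $\log Z=\theta\,\mathbb E_{\alpha^+}[A_v^w]-D$. Thus

$$D_{KL}(\alpha^\star\|\alpha^+)-D_{KL}(\alpha^\star\|\alpha)=-\theta\,\mathbb E_{\alpha^\star}[A_v^w]+\theta\,\mathbb E_{\alpha^+}[A_v^w]-D. \tag{5}$$

Expanding the square gives

$$\frac\Lambda2\|w^+-w^\star\|^2-\frac\Lambda2\|w-w^\star\|^2=-\theta\big\langle w-w^\star,\mathbb E_{\alpha^+}[\varphi_v]\big\rangle+\frac{\theta^2}{2\Lambda}\big\|\mathbb E_{\alpha^+}[\varphi_v]\big\|^2. \tag{6}$$

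Because $\mathbb E_\alpha[\varphi_v]=0$, Pinsker's inequality yields

$$\big\|\mathbb E_{\alpha^+}[\varphi_v]\big\|^2\le r^2m_v^2\,\|\alpha^+-\alpha\|_1^2\le2r^2m_v^2D .$$

So the last term of (6) is at most $D/2$. Adding (5) and (6), and using the third claim of Lemma 2, we get

$$\Phi(\alpha^+,w^+)-\Phi(\alpha,w)\le-\theta\,\mathbb E_{\alpha^\star}[A_v^w]+\frac12\Big(\mathbb E_{\alpha^+}\big[2\theta A_v^{w^\star}\big]-D\Big).$$

The Gibbs variational inequality concludes the proof. ∎

**Proof of Lemma 4.** Write $\Gamma:=\beta m_v\ge1$, $A:=A_v^{w^\star}$ and $X:=\log(\alpha_v^\star/\alpha_v)$.

Given $b_v$, the law $\alpha_v^\star$ is proportional to $\exp\langle w^\star,f_v\rangle$ on the allowed labelings of $I_v$. So $R_v^{w^\star}-X$ is a function of $b_v$ alone. Since $\mathbb E_\alpha[X\mid b_v]=-G_v$, it follows that

$$A=\mathbb E_\alpha[X\mid b_v,z_v]+G_v .$$

By (4), there are at most $M^{m_v}$ allowed labelings of $I_v$. Their scores differ by at most $Bm_v$. Hence $\alpha_v^\star\ge e^{-\Gamma}$, and so $X\ge-\Gamma$. This gives

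$$0\le G_v\le\Gamma,\qquad A\ge-\Gamma .$$

We apply Jensen's inequality twice and use $\mathbb E_\alpha[e^X\mid b_v]=1$:

$$\mathbb E_\alpha[e^{A/\Gamma}\mid b_v]\le e^{G_v/\Gamma}\,\mathbb E_\alpha[e^{X/\Gamma}\mid b_v]\le e^{G_v/\Gamma}\le1+(e-1)\frac{G_v}\Gamma .$$

Let $\rho(x):=e^x-1-x$. As $A$ has mean zero, we obtain

$$\mathbb E_\alpha[\rho(A/\Gamma)]\le(e-1)\,\mathbb E_\alpha[G_v]/\Gamma. \tag{7}$$

The function $\rho(x)/x^2$ is increasing. It equals $1/e$ at $-1$ and tends to $1/2$ at $0$. Let $s\in[0,1]$. For $x\ge0$ we get $\rho(sx)\le s^2\rho(x)$. For $-1\le x\le0$ we get $\rho(sx)\le s^2x^2/2\le\frac e2s^2\rho(x)$.

Take $s=2\theta\Gamma\le1$ and $x=A/\Gamma\ge-1$. Using $\log t\le t-1$ and (7),

$$\log\mathbb E_\alpha[e^{2\theta A}]\le\mathbb E_\alpha[\rho(2\theta A)]\le2e(e-1)\,\theta^2\Gamma\,\mathbb E_\alpha[G_v]\le10\,\theta^2\Gamma\,\mathbb E_\alpha[G_v].$$

For the last claim, let $q_u^\star$ be the conditionals of $\alpha^\star$, and let $D_u:=\mathbb E_\alpha[\log(q_u/q_u^\star)]$. Each $D_u$ is an average of divergences, so it is nonnegative. By Lemma 2, $\mathbb E_\alpha[G_v]$ is the sum of $D_u$ over $v$ and its descendants, and $\sum_uD_u=D_{KL}(\alpha\|\alpha^\star)$. Each $u$ is counted for at most $h$ pieces $v$. ∎

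**Proof of Theorem 5.** Condition on the state $(\alpha,w^-)$ at the start of an iteration. Let $w$ be the result of Step 1, and let $\Phi^+$ be the potential at the end of the iteration.

Since $L\ge L^\star$, every $\theta_v$ satisfies the hypotheses of Lemmas 3 and 4, and $5\theta_v\beta m_v\le1/h$. We average these lemmas over $v$, using $p_v\theta_v=\gamma$:

$$\mathbb E[\Phi^+]\le\Phi(\alpha,w)-\gamma\,\mathbb E_{\alpha^\star}\Big[\sum_vA_v^w\Big]+\gamma\,D_{KL}(\alpha\|\alpha^\star). \tag{8}$$

Up to a constant, $R^w=\langle w-w^\star,f\rangle+\log(\alpha^\star/\alpha)$. The optimality condition gives $\mathbb E_{\alpha^\star}[f]-\mathbb E_\alpha[f]=\Lambda(\hat w(\alpha)-w^\star)$. By the second claim of Lemma 2,

$$\mathbb E_{\alpha^\star}\Big[\sum_vA_v^w\Big]=\Lambda\langle w-w^\star,\hat w(\alpha)-w^\star\rangle+D_{KL}(\alpha^\star\|\alpha)+D_{KL}(\alpha\|\alpha^\star).$$

Substituting in (8), the reverse divergence cancels:

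$$\mathbb E[\Phi^+]\le(1-\gamma)D_{KL}(\alpha^\star\|\alpha)+\frac\Lambda2\Big(\|w-w^\star\|^2-2\gamma\langle w-w^\star,\hat w(\alpha)-w^\star\rangle\Big).$$

By completing the square and using Step 1, the last parenthesis is at most

$$\big\|w-w^\star-\gamma(\hat w(\alpha)-w^\star)\big\|^2=(1-\gamma)^2\|w^--w^\star\|^2 .$$

Therefore $\mathbb E[\Phi^+]\le(1-\gamma)\,\Phi(\alpha,w^-)$, with $\gamma\ge1/(hNL)$.

It remains to compute the initial potential. Let $H^\star$ be the entropy of $\alpha^\star$. The log-partition function at $w^\star$ is $H^\star+\langle w^\star,\mathbb E_{\alpha^\star}[f]\rangle=H^\star-\Lambda\|w^\star\|^2$. So $\mathcal P(w^\star)=H^\star-\frac\Lambda2\|w^\star\|^2$, and

$$\Phi(\alpha^{(0)},0)=\log|\mathcal Y|-H^\star+\frac\Lambda2\|w^\star\|^2=\mathcal P(0)-\mathcal P(w^\star).\qquad∎$$

**Proof of Corollary 6.** Let $\ell:=\log(4\kappa^2\mathcal P(0)/\varepsilon)$. For $j=1,2,\dots$, run Algorithm 1 from scratch with $L=2^j$ for $\lceil2^jm\ell\rceil$ iterations. Stop as soon as a run ends with $g(w)\le\varepsilon$. The output is correct by (2).

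Let $j^\star$ be the first index with $2^{j^\star}\ge L^\star$. The proof of Theorem 5 gives a contraction by $1-1/(2^jm)$ per iteration when $j\ge j^\star$. With (2) and $\mathcal P(w^\star)\ge0$, such a run ends with $\mathbb E[g(w)]\le\varepsilon/4$. By Markov's inequality it fails with probability at most $1/4$.

The expected sum of $2^j$ over the runs performed is thus at most

$$2^{j^\star+1}+\sum_{i\ge1}2^{j^\star+i}4^{-i}\le6L^\star .$$

The expected number of iterations is $O(L^\star hN\ell)$, and each costs $O(hM)$. This dominates the initializations and the gap evaluations. Finally, a labeling is determined by the $N$ values $z_v$, so $\mathcal P(0)=\log|\mathcal Y|\le N\log M$. ∎

### B.3 LOWER BOUND

**Proof of Theorem 7.** We realize a version of Nesterov's (2004) chain function as a CRF. For deterministic methods we use the resisting oracle of Nemirovski and Yudin (1983).

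*One block.* Labels are $\pm1$, and a token with vector $x$ and label $y$ has feature $yx$. Given orthonormal vectors $u_1,\dots,u_k$, a *block* consists of the following tokens.

- The *seed* is one token with vector $u_1$ and observed label $+1$.
- For $j=1,\dots,k-1$, *link* $j$ has two runs of $k$ tokens, all with vector $u_j-u_{j+1}$. Label changes are forbidden inside a run. The observed label is $+1$ on the first run and $-1$ on the second.

There are no other constraints, and $r\le2\sqrt2$. With $w_j:=\langle w,u_j\rangle$, the loss of a block is

$$\log(1+e^{-2w_1})+2\sum_{j=1}^{k-1}\log\big(2\cosh(k(w_j-w_{j+1}))\big).$$

Different blocks use mutually orthogonal vectors, so (1) separates over blocks.

*The optimum.* Define

$$J_0:=\frac2{1+e^{2w_1^\star}},\qquad J_j:=2k\tanh\big(k(w^\star_j-w^\star_{j+1})\big)\ \ (1\le j<k),\qquad J_k:=0 .$$

Stationarity reads $w_j^\star=J_{j-1}-J_j$, so $J_j=\sum_{l>j}w_l^\star$.

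If $w_k^\star\le0$, backward induction gives $w_j^\star\le0$ for all $j$, which contradicts $J_0>0$. So $w_k^\star>0$, and the same induction gives $w_1^\star>\dots>w_k^\star>0$. It follows that $0\le J_j\le J_0<1$ and $w_1^\star<1$. Hence $B\le2$ and $J_0\ge2/(1+e^2)>1/5$.

Since $\operatorname{artanh}x\le2x$ on $[0,1/2]$, we have $w_j^\star-w_{j+1}^\star\le J_0/k^2$. Then $J_0=\sum_jw_j^\star\le kw_k^\star+J_0/2$. So every $w_j^\star$ is at least $1/(10k)$. By strong convexity, if $w$ is orthogonal to $s$ of the vectors $u_j$, counted over all blocks, then

$$\mathcal P(w)-\mathcal P(w^\star)\ge\frac s{200k^2}. \tag{9}$$

*Progress of one call.* Suppose that $w_j=0$ for all $j>c$ in some block. Each link $j>c$ then has zero scores and zero gradient. So the gradient of the block lies in the span of $u_1,\dots,u_{c+1}$, and the whole answer of the oracle depends only on these vectors. Only link $c$, or the seed if $c=0$, contributes along $u_{c+1}$.

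*Part 1.* Take $n$ blocks, each forming one sequence of length $T=2k^2-2k+1$. As $k^2\le T\le2k^2$, the method makes at most $nk/2$ calls. For a span method, each call activates at most one new coordinate. Its output is therefore orthogonal to at least $nk/2$ of the vectors.

For a deterministic method, we work in dimension $2nk+1$ and choose the vectors during the run. At the $j$-th call to a block, for $j\le k$, we choose its vector $u_j$ orthogonal to all earlier vectors and to all queries so far, including the current one. At the end, we choose the remaining vectors orthonormal, and orthogonal to the earlier vectors, the queries and the output. By the previous paragraph, all answers agree with the final data set. Again the output is orthogonal to at least $nk/2$ of the vectors.

In both cases, (9) gives an error of at least $n/(400k)\ge n/(400\sqrt T)$.

*Part 2.* Take $n/k$ blocks, and make each seed and each link a separate sequence. There are $n$ sequences, of length at most $T=2k$, and $n$ coordinates. At any time, at most one sequence per block can activate a new coordinate. A uniform draw hits such a sequence with probability at most $1/k$.

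After at most $nT/4=nk/2$ calls, the expected number of inactive coordinates is at least $n/2$. By (9), the expected error is at least $n/(400k^2)=n/(100T^2)$. ∎
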